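# Exact Specialization of Nonproperness Sets, with Applications to Likelihood Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an algebraic statistical model, the data at which a solution of the likelihood equations escapes to infinity form the nonproperness set. This set is needed for real root classification. It can be computed by specializing the data and interpolating, provided that nonproperness commutes with specialization. Tang, Xia and Zhao proved commutation under a surjectivity hypothesis and a degree hypothesis. In this work, we remove both. For an arbitrary parametric system and an arbitrary polynomial specialization, we give an exact formula for the specialized nonproperness set and a necessary and sufficient condition for commutation. We then classify the specializations that work for every system, and we find the optimal degree bound for the exceptional samples. For likelihood equations, commutation holds exactly when the ML-degree does not drop. For smooth models, the solutions over one general line determine the whole nonproperness set.

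**Keywords:** Nonproperness; Specialization; Parametric polynomial system; Likelihood equation

## 1. Introduction

**Background** A statistical model with invariants $g_1,\dots,g_s\in\mathbb Q[p_1,\dots,p_n]$ gives rise to the likelihood equations

$$
\begin{aligned}
f_i&:=p_i\Big(\lambda_1+\sum_{j=1}^s\lambda_{j+1}\frac{\partial g_j}{\partial p_i}\Big)-u_i &&(1\le i\le n),\\
f_{n+j}&:=g_j(p) &&(1\le j\le s),\\
f_{n+s+1}&:=p_1+\dots+p_n-1.
\end{aligned}\tag{1.1}
$$

The unknowns are $x=(p,\lambda)$, and the data $u$ are parameters (Hoşten et al., 2005). To sort the data by the number of real solutions, one needs the nonproperness set $\mathcal V(f)_\infty$ (Jelonek, 1993; Lazard and Rouillier, 2007).

A direct Gröbner basis computation of this set is out of reach even for moderate models. Building on Rodriguez and Tang (2017), Tang, Xia and Zhao (2026) therefore substitute polynomials $u=G(y)$, treat the smaller system, and interpolate. If $\varphi$ denotes the substitution, their method relies on the identity

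$$
\mathcal I\big(\mathcal V(\varphi(f))_\infty\big)=\sqrt{\big\langle\varphi(\mathcal I(\mathcal V(f)_\infty))\big\rangle}.\tag{1.2}
$$

Geometrically, (1.2) says that the new nonproperness set is the preimage of the old one under $G$. This can fail for several reasons.

**Example 1.1.**

(a) Take (1.1) with $n=2$ and $s=0$. The nonproperness set is $\{u_1+u_2=0\}$. Its preimage under $G(y)=(y,-y)$ is $\mathbb C$, but the specialized system has nonproperness set $\{0\}$.

(b) Let $f=\{x_1(u_2x_1-1),\ x_2(1-u_2x_1)+u_1x_1\}$. Then $\mathcal V(f)=\{x=0\}\cup\{u_1=0,\ u_2x_1=1\}$, and the nonproperness set is $\{u_1=0\}$. The line $G(y)=(y,0)$ crosses it transversally. Nevertheless, the only solution of the specialized system is $x=0$.

(c) Let $f=\{u_1-x_1^2+1,\ u_2-x_1^3+x_1,\ (x_1-1)x_2-1\}$. The parameters lie on a nodal cubic, and the nonproperness set is the node. Its preimage under $G(y)=(y^2-1,y^3-y)$ is $\{1,-1\}$, but solutions of the specialized system escape only at $y=1$.

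**Challenge** Tang et al. (2026, Theorem 2.3) prove (1.2) when $\varphi$ is onto and preserves the $x$-degree of every element of $\langle f\rangle$. Unless $\langle f\rangle=0$, these hypotheses force $\varphi$ to be an isomorphism (Remark 2.7). So that theorem does not allow the number of parameters to decrease.

The strongest result we know for special substitutions is due to Jelonek and Tibăr (2017, Proposition 4.2). They consider a dominant quasi-finite map of normal affine varieties. They show that its nonproperness set commutes with restriction over any irreducible subvariety not contained in that set. This covers none of the cases in Example 1.1. Nor does it apply directly to a model of positive dimension, since (1.1) then has infinitely many solutions at $u=0$.

Generic substitutions can be treated by the stability of Gröbner bases (Kalkbrener, 1997), with an exceptional set that depends on the basis. All these results give only sufficient conditions for (1.2).

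**Problem Statement** We solve the following problem with no assumption on the input.

Input: A system $f\subseteq\mathbb Q[u,x]$ and polynomials $G_1,\dots,G_n\in\mathbb Q[y]$.

Output: A description of $\mathcal V(\varphi(f))_\infty$, and a criterion for (1.2), in terms of the position of $G$ relative to finitely many varieties attached to $f$.

**Contribution**

- (a) We prove an exact formula for $\mathcal V(\varphi(f))_\infty$ and a necessary and sufficient condition for (1.2), for all $f$ and $G$ (Theorem 2.3).
- (b) We show that a substitution satisfies (1.2) for every system if and only if it is flat (Corollary 2.4). We also determine the systems that satisfy (1.2) for every $G$ whose image is not contained in $\mathcal V(f)_\infty$ (Corollary 2.5).
- (c) When some parameters are replaced by numbers, the failures of (1.2) lie on a hypersurface of degree at most $\deg\mathcal V(f)-1$. This bound is optimal (Corollary 2.6).
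- (d) For likelihood equations, (1.2) holds if and only if the generic number of solutions does not drop (Theorem 3.1). One general line yields every factor caused by $p$ leaving the torus, and hence every factor if the model is smooth (Theorem 3.2). The one-sample step of Tang et al. (2026, Algorithm 3) finds the linear factors with coefficients $0$ and $1$.

Several ingredients are known. Lemma 2.8 is a form of conservation of number, close to the proposition of Jelonek and Tibăr and to Jelonek and Kurdyka (2014, Propositions 2.2–2.4). Accordingly, the sufficiency statement for dominant systems is only a mild extension of their work. The sufficiency of flatness also follows from the standard fact that flat maps are open. The residue argument in Section 3 is that of Sattelberger and van der Veer (2023, Proposition 2.10). They treat smooth very affine varieties and identify the resulting hyperplanes in the schön case. What we add is the treatment of arbitrary systems and substitutions, the converse statements, the optimal bound, and the recovery of the hyperplanes from one line for possibly singular models.

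**Structure of the Paper** Section 2 states the general theorem and its corollaries and then proves them. Section 3 treats likelihood equations and gives the one-line algorithm. Section 4 discusses what remains open.

## 2. Theorem

The statements are collected in Section 2.1 and proved in Sections 2.2–2.5. Varieties are complex and may be reducible. The degree of a variety is the sum of the degrees of its irreducible components, and $\dim\emptyset=-\infty$. We use freely that the Euclidean and Zariski closures of a constructible set agree.

### 2.1. Exact Specialization Properties

**Definition 2.1 (Nonproperness Set).** Let $Y$ be an affine variety, and let $W\subseteq Y\times\mathbb C^m$ be a closed subvariety. Write $\pi$ for the projection to $Y$, and $W_z\subseteq\mathbb C^m$ for the fiber over $z$. An *escaping sequence over $z$* is a sequence $(z_k,x_k)\in W$ with $z_k\to z$ and $\|x_k\|\to\infty$. The *nonproperness set* $W_\infty$ consists of the points that admit an escaping sequence.

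Equivalently, $W_\infty$ is the projection of $\overline W\setminus W$, where the closure is taken in $Y\times\mathbb P^m$ (cf. Lazard and Rouillier, 2007, Lemma 2). An irreducible $W$ is *generically finite* if $\dim W=\dim\overline{\pi(W)}$, and *dominant* if $\overline{\pi(W)}=Y$. The two descriptions of $W_\infty$ and the theorem on fiber dimensions give the following facts.

- **(P1)** $W_\infty$ is Zariski closed and contains every point with an infinite fiber. It is the union of the nonproperness sets of the components of $W$. If $W\neq\emptyset$, then $\dim W_\infty<\dim W$.
- **(P2)** If $W$ is irreducible and not generically finite, then every nonempty fiber is infinite and $W_\infty=\overline{\pi(W)}$.
- **(P3)** $\overline{\pi(W)}\setminus W_\infty\subseteq\pi(W)$.

Let $u=(u_1,\dots,u_n)$, $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_t)$. Fix $f\subseteq\mathbb Q[u,x]$ and a polynomial map $G:\mathbb C^t\to\mathbb C^n$ with rational coefficients. Put $\varphi(g):=g(G(y),x)$, and write

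$$
X:=\mathcal V(f),\qquad S:=X_\infty,\qquad S^G:=\mathcal V(\varphi(f))_\infty,\qquad F:=\{u\mid X_u\text{ is infinite}\}.
$$

We denote by $\mathcal I(\cdot)$ the vanishing ideal over $\mathbb Q$. Both $S$ and $S^G$ are defined over $\mathbb Q$. So, by the Nullstellensatz, (1.2) is equivalent to

$$
S^G=G^{-1}(S).\tag{2.1}
$$

Let $W\subseteq X$ be closed, irreducible and generically finite, and let $\nu_W:Y_W\to\overline{\pi(W)}$ be the normalization. Since $\nu_W$ is birational, the variety $\{(z,x)\mid(\nu_W(z),x)\in W\}$ has exactly one component $\widetilde W$ that dominates $Y_W$. Put $D_W:=\widetilde W_\infty\subseteq Y_W$. Since $\nu_W$ is finite, $\widetilde W$ maps onto $W$, and

$$
\nu_W(D_W)=W_\infty.\tag{2.2}
$$

**Definition 2.2 (Entry Set).** Let

$$
Q_W:=\{(y,z)\in\mathbb C^t\times Y_W\mid G(y)=\nu_W(z)\},\qquad P_W:=\{(y,z)\in Q_W\mid z\notin D_W\}.
$$

The *entry set* $E_W(G)$ is the projection of $\overline{P_W}\setminus P_W$ to $\mathbb C^t$.

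Thus $E_W(G)$ records where a lift of $G$ to $Y_W$ enters $D_W$ from outside. It is closed, because $Q_W\to\mathbb C^t$ is finite. If $W$ is dominant, then $Y_W=\mathbb C^n$, and so

$$
E_W(G)=\begin{cases}G^{-1}(W_\infty)&\text{if }G(\mathbb C^t)\not\subseteq W_\infty,\\ \emptyset&\text{otherwise.}\end{cases}\tag{2.3}
$$

Let $\mathcal C_0$ be the set of generically finite components of $X$. Let $\mathcal C\supseteq\mathcal C_0$ be the smallest family that contains, with each $W$, all generically finite components of $W\cap\pi^{-1}(W_\infty)$. By (P1), the dimension drops at each step, so $\mathcal C$ is finite. The family $\mathcal C$ and the data $(Y_W,D_W,\nu_W)$ do not depend on $G$.

**Theorem 2.3.** *For every $f$ and every $G$, the following statements hold.*

*(i) The nonproperness set of the specialized system is*

$$
S^G=\overline{G^{-1}(F)}\ \cup\bigcup_{W\in\mathcal C}E_W(G),
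$$

*and it is contained in $G^{-1}(S)$.*

*(ii) An irreducible component $Z$ of $G^{-1}(S)$ is contained in $S^G$ if and only if*

1. *$Z\subseteq\overline{G^{-1}(F)}$, or*
2. *$Z\subseteq E_W(G)$ for some $W\in\mathcal C_0$.*

*Hence (1.2) holds if and only if every component of $G^{-1}(S)$ satisfies (1) or (2).*

*(iii) Let $Z$ be as in (ii), and suppose that $W\in\mathcal C_0$ and $\overline{\pi(W)}$ is normal. Then $Z\subseteq E_W(G)$ if and only if $Z$ lies in $G^{-1}(W_\infty)$ and is not an irreducible component of $G^{-1}\big(\overline{\pi(W)}\big)$.*

Example 1.1(c), with $Z=\{-1\}$, shows that normality cannot be omitted in (iii). Also, $\mathcal C$ cannot be replaced by $\mathcal C_0$ in (i). For $f=\{u_1x_1^2+u_2x_1-1\}$ and $G(y)=(0,y)$, both $F$ and $E_X(G)$ are empty, while $S^G=\{0\}$.

**Corollary 2.4.** *A substitution $\varphi$ satisfies (1.2) for every system $f$, in any number of unknowns, if and only if $\varphi:\mathbb Q[u]\to\mathbb Q[y]$ is flat.*

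Let $S_{\rm dom}$ be the union of the nonproperness sets of the dominant components of $X$, and put

$$
\Xi:=S\setminus(S_{\rm dom}\cup F).
$$

**Corollary 2.5.** *The constructible set $\Xi$ has dimension at most $n-2$. If $G(\mathbb C^t)\not\subseteq S$, then*

$$
G^{-1}(S)\setminus S^G\subseteq G^{-1}(\Xi).
$$

*Moreover, (1.2) holds for all $G$ with $G(\mathbb C^t)\not\subseteq S$ if and only if $\Xi=\emptyset$.*

For $1\le r<n$ and $b\in\mathbb Q^r$, let $\sigma_b$ be the substitution of $b$ for the last $r$ parameters.

**Corollary 2.6.** *Let $X\ne\emptyset$ and $\delta:=\deg X$.*

*(i) There is a nonzero complex polynomial $h$ of degree at most $\delta-1$ such that $\sigma_b$ satisfies (1.2) whenever $h(b)\neq0$. So, if $\Gamma\subset\mathbb Q$ is finite and $b$ is uniform in $\Gamma^r$, then (1.2) fails with probability at most $(\delta-1)/|\Gamma|$. Both bounds are attained for every $\delta\le|\Gamma|+1$.*

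*(ii) Suppose $\mathcal I(S)=\langle w\rangle$ and $r=n-1$. Then $\mathcal I(\mathcal V(\sigma_b(f))_\infty)=\langle\sigma_b(w)\rangle$ for all $b$ outside the zero set of a nonzero polynomial of degree at most $\delta^2-1$.*

**Remark 2.7.** Suppose $0\neq g\in\langle f\rangle$ and $0\ne\kappa\in\ker\varphi$. Then $\kappa gx_1\in\langle f\rangle$ has positive $x$-degree, but its image is zero. Hence the hypotheses of Tang et al. (2026, Theorem 2.3) make $\varphi$ bijective unless $\langle f\rangle=0$, in which case (1.2) is trivial. Their theorem is therefore contained in Corollary 2.4.

Their Corollary 2.5 is derived by applying that theorem to the non-injective map $\sigma_b$, so it needs a different proof. Corollary 2.6(ii) supplies one. It also replaces their Hilbert set of admissible samples by a Zariski open set.

### 2.2. Proof of Theorem 2.3

We first show that, over a normal base, solutions escape along every approach from outside the nonproperness set. Lemma 2.9 translates this into a statement about entry sets, from which the theorem follows.

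**Lemma 2.8.** *Let $Y$ be an irreducible normal affine variety, and let $W\subseteq Y\times\mathbb C^m$ be irreducible, dominant and generically finite. Suppose $z\in W_\infty$ has a finite fiber. Then for every $R>0$ there is a Euclidean neighborhood $U$ of $z$ such that, for each $z'\in U\setminus W_\infty$, the fiber $W_{z'}$ contains a point of norm greater than $R$.*

*Proof.* After enlarging $R$, we may assume that $W_z$ lies in the open ball of radius $R$. The sphere of radius $R$ is compact and $W$ is closed. So $z$ has a connected open neighborhood $U$ over which no fiber meets this sphere.

Choose a nonempty Zariski open set $Y^\circ\subseteq Y$ over which $W\to Y$ is a finite unramified covering. Removing a nowhere dense analytic subset does not disconnect a connected normal complex space (Grauert and Remmert, 1984, Chapter 7). Hence $U\cap Y^\circ$ is connected.

On $U\cap Y^\circ$, the number of fiber points of norm greater than $R$ is locally constant, and so it equals a constant $c$. Since $z\in W_\infty$, the open subset

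$$
\{(z',x)\in W\mid z'\in U,\ \|x\|>R\}
$$

of $W$ is nonempty. It meets the dense subset $W\cap\pi^{-1}(Y^\circ)$. Thus $c\geq1$.

Now let $z'\in U\setminus W_\infty$. Choose $z_k\in U\cap Y^\circ$ tending to $z'$, and $x_k\in W_{z_k}$ with $\|x_k\|>R$. The $x_k$ are bounded because $z'\notin W_\infty$. Any limit point lies in $W_{z'}$ and has norm at least $R$. By the choice of $U$, its norm is greater than $R$. ∎

**Lemma 2.9.** *Let $W\subseteq X$ be closed, irreducible and generically finite.*

*(i) $E_W(G)\subseteq S^G$.*

*(ii) Suppose $y_k\to y$ and $\|x_k\|\to\infty$, with $(G(y_k),x_k)\in W$ and $G(y_k)\notin W_\infty$ for all $k$. Then $y\in E_W(G)$.*

*Proof.* (i) Let $(y_k,z_k)\in P_W$ tend to $(y,z)$ with $z\in D_W$. Note that $\widetilde W_z\subseteq X_{G(y)}$ and $\widetilde W_{z_k}\subseteq X_{G(y_k)}$. If $\widetilde W_z$ is infinite, then $y\in S^G$ by (P1). Otherwise, Lemma 2.8 applied to $\widetilde W$ gives points $x_k\in\widetilde W_{z_k}$ with $\|x_k\|\to\infty$. Then $(y_k,x_k)$ is an escaping sequence of $\mathcal V(\varphi(f))$ over $y$.

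(ii) Lift $(G(y_k),x_k)$ to $(z_k,x_k)\in\widetilde W$. Since $\nu_W$ is proper, we may assume $z_k\to z$. Then $z\in D_W$. By (2.2), $z_k\notin D_W$. Hence $(y,z)\in\overline{P_W}\setminus P_W$. ∎

**Proof of Theorem 2.3.** (i) If $(y_k,x_k)$ escapes over $y$, then $\xi_k:=(G(y_k),x_k)\in X$ escapes over $G(y)$. So $S^G\subseteq G^{-1}(S)$. By (P1) and Lemma 2.9(i), the right-hand side of the formula is contained in $S^G$.

Conversely, let $y\in S^G\setminus\overline{G^{-1}(F)}$. Choose an escaping sequence over $y$ with $G(y_k)\notin F$ for all $k$. By (P2), every irreducible closed subset of $X$ that contains some $\xi_k$ is generically finite. In particular, some member of $\mathcal C_0$ contains infinitely many $\xi_k$.

Choose $W\in\mathcal C$ of least dimension that contains infinitely many $\xi_k$, and pass to that subsequence. Suppose $G(y_k)\in W_\infty$ infinitely often. Then a component of $W\cap\pi^{-1}(W_\infty)$ contains infinitely many $\xi_k$. This component belongs to $\mathcal C$ and has smaller dimension, a contradiction. So Lemma 2.9(ii) gives $y\in E_W(G)$.

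(ii) By (i), each of (1) and (2) implies $Z\subseteq S^G$. Assume that neither holds, and put $T:=\mathcal V(\varphi(f))\cap(Z\times\mathbb C^m)$.

Since (1) fails, the general fiber of $T$ over $Z$ is finite. So each component of $T$ either does not dominate $Z$ or has dimension $\dim Z$. By (P1), $T_\infty\neq Z$. Since $Z$ is irreducible, we can choose $y\in Z$ outside all of the following closed sets:

- $T_\infty$ and $\overline{G^{-1}(F)}$;
- the sets $E_W(G)$ with $W\in\mathcal C_0$;
- the other components of $G^{-1}(S)$.

Suppose $\mathcal V(\varphi(f))$ has an escaping sequence $(y_k,x_k)$ over $y$. As $y\notin T_\infty$, we have $y_k\notin Z$ for large $k$. Near $y$, the sets $Z$ and $G^{-1}(S)$ coincide. Thus $G(y_k)\notin S$ for large $k$.

A subsequence of $(G(y_k),x_k)$ lies in one component $W$ of $X$. Since $F\subseteq S$, we have $W\in\mathcal C_0$ by (P2). Since $W_\infty\subseteq S$, Lemma 2.9(ii) gives $y\in E_W(G)$. This contradicts the choice of $y$. Hence $y\notin S^G$.

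(iii) Here $Q_W$ is identified with $G^{-1}\big(\overline{\pi(W)}\big)$, and $\overline{P_W}$ is the union of its components that are not contained in $G^{-1}(W_\infty)$. If $Z\subseteq E_W(G)$, then $Z\subseteq G^{-1}(W_\infty)$, and $Z$ lies properly in one of these components.

Conversely, let $Z\subseteq G^{-1}(W_\infty)$ lie properly in a component $C$ of $Q_W$. Since $Z$ is a component of $G^{-1}(S)$, we have $C\not\subseteq G^{-1}(S)$. Hence $C\subseteq\overline{P_W}$, and $Z\subseteq E_W(G)$. ∎

### 2.3. Proof of Corollary 2.4

We first derive a dimension test, which is used again in Section 2.5.

**Lemma 2.10.** *Each component $X_i$ of $X$ contains a closed, irreducible, generically finite $W_i$ with $\overline{\pi(W_i)}=\overline{\pi(X_i)}$ and $\deg W_i\le\deg X_i$. For any such choice, (2.1) holds if*

$$
\dim G^{-1}\big((W_i)_\infty\big)<\dim W_i+t-n\quad\text{for all }i.\tag{2.4}
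$$

*Proof.* Put $Y:=\overline{\pi(X_i)}$. Choose coordinates $x_{j_1},\dots,x_{j_q}$ that form a transcendence basis of $\mathbb C(X_i)$ over $\mathbb C(Y)$. The resulting map $X_i\to Y\times\mathbb C^q$ is finite and surjective over a dense open set. Set these coordinates equal to general constants, and let $W_i$ be a component of the section that dominates $Y$. It is generically finite, and Bézout's inequality bounds its degree. If $X_i$ is generically finite, then necessarily $W_i=X_i$.

Assume (2.4), and write $W=W_i$. The variety $Q_W$ is cut out of $\mathbb C^t\times Y_W$ by $n$ equations. So all its components have dimension at least $\dim W+t-n$. By (2.2), $Q_W\setminus P_W$ maps finitely onto $G^{-1}(W_\infty)$, and so it has smaller dimension. Hence $P_W$ is dense in $Q_W$, and $E_W(G)=G^{-1}(W_\infty)$.

If $X_i=W$, Theorem 2.3(i) gives $G^{-1}((X_i)_\infty)\subseteq S^G$.

Otherwise, (P2) gives $(X_i)_\infty=Y$ and $\pi(W)\subseteq F$. By (P3) applied to $\widetilde W$, the set $P_W$ projects into $G^{-1}(\pi(W))$. Its closure $Q_W$ projects onto $G^{-1}(Y)$. Therefore $G^{-1}(Y)\subseteq\overline{G^{-1}(F)}\subseteq S^G$.

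Taking the union over $i$ proves (2.1). ∎

**Proof of Corollary 2.4.** If $\varphi$ is flat, then every nonempty fiber of $G$ has dimension $t-n$. So (2.4) follows from (P1).

Conversely, assume that (2.1) holds for all systems. Let $\mathfrak p\subset\mathbb Q[u]$ be prime, and let $\mathfrak q$ be a minimal prime of $\langle\varphi(\mathfrak p)\rangle\subseteq\mathbb Q[y]$. We claim that $\varphi^{-1}(\mathfrak q)=\mathfrak p$.

If not, choose $h\in\varphi^{-1}(\mathfrak q)\setminus\mathfrak p$, and consider $f:=\mathfrak p\cup\{hx_1-1\}$ with $m=1$. The complex components of $\mathcal V(\mathfrak p)$ are Galois conjugate, so $h$ vanishes identically on none of them. Thus $S=\mathcal V(\mathfrak p)\cap\mathcal V(h)$, and $\mathcal V(\mathfrak q)\subseteq G^{-1}(S)$.

Choose $y\in\mathcal V(\mathfrak q)$ outside the zero sets of the other minimal primes. Near $y$, the polynomial $\varphi(h)$ vanishes on $\mathcal V(\varphi(\mathfrak p))$. So $\varphi(f)$ has no solutions over a neighborhood of $y$. This contradicts (2.1) and proves the claim.

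The claim implies that $\varphi$ has the going-down property. Let $A\to B$ be the local homomorphism induced by $\varphi$ at any prime of $\mathbb Q[y]$. Going-down gives $\dim B=\dim A+\dim B/\mathfrak m_AB$ (Matsumura, 1986, Theorem 15.1). For $A$ regular and $B$ Cohen–Macaulay, this equality implies flatness (Matsumura, 1986, Theorem 23.1). Both rings are regular here, so $\varphi$ is flat. ∎

### 2.4. Proof of Corollary 2.5

Let $X'$ be the union of the non-dominant components of $X$. Then $\Xi\subseteq X'_\infty\setminus F$. Let $W$ be a component of $X'$. If $W$ is generically finite, then $\dim W_\infty\le n-2$ by (P1). Otherwise, (P2) gives $W_\infty\setminus F\subseteq\overline{\pi(W)}\setminus\pi(W)$, which again has dimension at most $n-2$.

Suppose $G(\mathbb C^t)\not\subseteq S$. Then $S\ne\mathbb C^n$, so every dominant component is generically finite. By (2.3) and Theorem 2.3(i), $G^{-1}(S_{\rm dom}\cup F)\subseteq S^G$. This proves the stated inclusion and the sufficiency of $\Xi=\emptyset$.

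Now suppose $\Xi\neq\emptyset$. Then $S_{\rm dom}\neq\mathbb C^n$. So $H:=S_{\rm dom}\cup\overline{\pi(X')}$ is a proper closed set, and it contains $S$. Choose $c\in\mathbb Q^n\setminus H$.

The set $\Xi$ is constructible over $\overline{\mathbb Q}$, so it contains an algebraic point $u^*$. Write $\mathbb Q(u^*)=\mathbb Q(\theta)$ with $\theta\neq0$. By the Chinese remainder theorem, there is a univariate $G\in\mathbb Q[y]^n$ with $G(\theta)=u^*$ and $G(0)=c$. In particular, $G^{-1}(H)$ is finite.

Suppose $(y_k,x_k)$ escapes over $\theta$. Since $u^*\notin F$, we have $y_k\neq\theta$ for large $k$. Hence $G(y_k)\notin H$ for large $k$, and $(G(y_k),x_k)$ lies in a dominant component. This gives $u^*\in S_{\rm dom}$, a contradiction. So $\theta\in G^{-1}(S)\setminus S^G$. ∎

### 2.5. Proof of Corollary 2.6

We need a degree bound for nonproperness sets and a degree bound for the locus of large fibers. The first comes from Jelonek's theorem, which we state for linear maps.

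**Theorem 2.11** (Jelonek; see Jelonek and Kurdyka, 2014, Theorem 2.1)**.** *Let $W$ be an irreducible closed subvariety of dimension $e$ in an affine space. Let $\psi:W\to\mathbb C^q$ be a linear map that is generically finite onto its image. Then the nonproperness set of $\psi$ is empty or of pure dimension $e-1$. If $q=e$, its degree is at most $\deg W-\mu$, where $\mu\ge1$ is the cardinality of a general fiber.*

It follows that every irreducible, generically finite $W\subseteq\mathbb C^n\times\mathbb C^m$ satisfies

$$
\deg W_\infty\le\deg W-1.\tag{2.5}
$$

Indeed, assume $W_\infty\ne\emptyset$ and let $e=\dim W$. A general linear map $L:\mathbb C^n\to\mathbb C^e$ is finite on $\overline{\pi(W)}$, and it maps $W_\infty$ onto a hypersurface of the same degree. This hypersurface lies in the nonproperness set of $L\circ\pi|_W$, to which Theorem 2.11 applies.

**Lemma 2.12.** *Let $Z\subseteq\mathbb C^n$ be irreducible of dimension $d$, and let $\rho:\mathbb C^n\to\mathbb C^r$ be a coordinate projection. There is a nonzero polynomial $h_Z$ of degree at most $\deg Z$ such that $\dim(Z\cap\rho^{-1}(b))\le d-r$ whenever $h_Z(b)\neq0$.*

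*Proof.* A linear image of $Z$ that is not dense lies in a hypersurface of degree at most $\deg Z$ (Heintz, 1983). This settles the case where $\rho(Z)$ is not dense.

Otherwise $d\ge r$. Let $Z'\subseteq Z$ be the closed set of points at which the fiber of $\rho|_Z$ has local dimension greater than $d-r$. Let $Z_j$ be a component of $Z'$. A fiber component of dimension greater than $d-r$ through a general point of $Z_j$ lies in $Z'$, and hence in $Z_j$. So the general fiber of $\rho|_{Z_j}$ has dimension at least $d-r+1$.

Therefore, for a general linear map $\ell:\mathbb C^n\to\mathbb C^{d-r+1}$, each $(\rho,\ell)(Z_j)$ is dense in $\overline{\rho(Z_j)}\times\mathbb C^{d-r+1}$. On the other hand, $(\rho,\ell)(Z)$ is not dense in $\mathbb C^{d+1}$. So a nonzero polynomial $\Phi(b,\ell)$ of degree at most $\deg Z$ vanishes on it. Every coefficient of $\Phi$ with respect to $\ell$ then vanishes on $\rho(Z')$. Take $h_Z$ to be a nonzero coefficient. ∎

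**Proof of Corollary 2.6.** (i) Choose $W_i$ as in Lemma 2.10, and let $\rho$ be the projection to the last $r$ coordinates. Let $h$ be the product of the $h_Z$ over all components $Z$ of all $(W_i)_\infty$. By (2.5),

$$
\deg h\le\sum_i(\deg X_i-1)\le\delta-1.
$$

If $h(b)\neq0$ and $G(y)=(y,b)$, then $\dim G^{-1}((W_i)_\infty)\le\dim W_i-1-r$. Since $t=n-r$, this is (2.4). The probability bound follows from the Schwartz–Zippel lemma (Schwartz, 1980).

For sharpness, let $q$ be a univariate polynomial of degree $\delta-1$ with $\delta-1$ distinct roots in $\Gamma$. Take $f=\{q(u_n)x_1-1\}$ with $m=1$. Then $\deg X=\delta$ and $S=\{q(u_n)=0\}$. If $q(b_r)=0$, then $S^G=\emptyset$ and $G^{-1}(S)=\mathbb C^{n-r}$. So (1.2) fails at all rational points of $\delta-1$ parallel hyperplanes, and both bounds are attained.

(ii) The polynomial $w$ is zero or square-free. By (P2) and (2.5), $\deg w\le\delta$. If $w$ does not involve $u_1$, then $\langle\sigma_b(w)\rangle$ is radical for every $b$, and (i) suffices.

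Otherwise, $\Delta:=\operatorname{Res}_{u_1}(w,\partial w/\partial u_1)$ is nonzero and has degree at most $\delta(\delta-1)$. If $\Delta(b)\neq0$, then $\sigma_b(w)$ is square-free. So $h\Delta$ has the required property, and its degree is at most $\delta^2-1$. ∎

## 3. Algorithm

Section 3.1 turns Theorem 2.3 into a numerical test for likelihood equations. Section 3.2 explains how to read factors of the nonproperness polynomial from one specialization. The proofs are in Section 3.3, and Section 3.4 gives an example.

### 3.1. Likelihood Equations

From now on, $f$ is the system (1.1), where $g_1,\dots,g_s$ are homogeneous and define an irreducible variety. Let

$$
N:=\dim_{\mathbb Q(u)}\mathbb Q(u)[x]/\langle f\rangle,\qquad N_\varphi:=\dim_{\mathbb Q(y)}\mathbb Q(y)[x]/\langle\varphi(f)\rangle.
$$

These are the numbers of solutions, with multiplicity, for general $u$ and general $y$. We assume that the ML-degree $N$ satisfies $0<N<\infty$.

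Put $V:=\{p\mid g_1=\dots=g_s=0,\ \sum p_i=1\}$. The first $n$ equations express $u$ in terms of $(p,\lambda)$. So $X\cong V\times\mathbb C^{s+1}$ is irreducible, and it is dominant and generically finite by the assumption on $N$.

By Theorem 2.11, $\mathcal I(S)=\langle w\rangle$ for some nonzero $w$. Thus Assumption 3.3 of Tang et al. (2026) holds automatically. The scaling $(u,p,\lambda)\mapsto(cu,p,c\lambda)$ preserves $X$, so $w$ is homogeneous.

**Theorem 3.1.** *For every polynomial map $G$,*

$$
\mathcal I(\mathcal V(\varphi(f))_\infty)=\sqrt{\langle\varphi(w)\rangle}\quad\Longleftrightarrow\quad N_\varphi\ge N.
$$

*More precisely, if $\varphi(w)\neq0$ then $N_\varphi=N$, and if $\varphi(w)=0$ then $N_\varphi=\infty$ or $N_\varphi<N$.*

*Proof.* Let $N(u)$ be the number of solutions over $u$, with multiplicity. Fix $u\notin F$ and an open ball about the origin that contains $X_u$. The system is square. By conservation of number (Griffiths and Harris, 1978, Section 5.2), it has exactly $N(u)$ solutions in this ball for all $u'$ near $u$.

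Take such a $u'$ general, so that $u'\notin S$ and $N(u')=N$. If $u\notin S$, the ball can be chosen to contain all nearby fibers, and so $N(u)=N$. If $u\in S$, Lemma 2.8 gives a solution over $u'$ outside the ball, and so $N(u)<N$. Since $N_\varphi=N(G(y))$ for general $y$, the second assertion follows.

If $\varphi(w)\neq0$, then (2.1) holds by (2.3) and Theorem 2.3(i). If $\varphi(w)=0$, then $G^{-1}(S)=\mathbb C^t$ and $E_X(G)=\emptyset$. By Theorem 2.3(ii), (2.1) then holds exactly when $G^{-1}(F)$ is dense, that is, when $N_\varphi=\infty$. ∎

In particular, suppose the system has exactly $N$ solutions, with multiplicity, at one point $a\in\mathbb Q^n$. Then $w(a)\neq0$. As $w$ is homogeneous, (1.2) holds on every line $G(y)=b+ya$, with no exceptional $b$.

### 3.2. New Algorithm

Let $X^\circ\subseteq X$ be the dense open set where $p\in(\mathbb C^*)^n$, and put $\Sigma:=S\cup\mathcal V(u_1\cdots u_n)$. The *boundary set* $A$ consists of the limits of $u_k$ along sequences $(u_k,p_k,\lambda_k)\in X^\circ$ for which $p_k$ leaves every compact subset of $(\mathbb C^*)^n$.

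Let $J(p)$ be the Jacobian matrix of $(\sum p_i,g_1,\dots,g_s)$. We call the model *smooth* if $J$ has rank $s+1$ everywhere on $V\cap(\mathbb C^*)^n$.

Suppose $t=1$ and $G(\mathbb C)\not\subseteq\Sigma$. Over a small punctured disc around any $y^*\in\mathbb C$, the solutions of $\varphi(f)$ are given by finitely many convergent Puiseux series in $y-y^*$, with all $p_i\ne0$. Each such solution has an *order vector*

$$
v=(\operatorname{ord}p_1,\dots,\operatorname{ord}p_n)\in\mathbb Q^n.
$$

We write $v^\perp:=\{u\mid\sum v_iu_i=0\}$.

**Theorem 3.2.** *(i) The set $A$ is a union of components of $\Sigma$, each of the form $v^\perp$ with $0\ne v\in\mathbb Z^n$. If the model is smooth, then $S\subseteq A$.*

*(ii) Suppose $G(y^*)$ lies on exactly one component $K$ of $\Sigma$. If $v\neq0$ is an order vector at $y^*$, then $K=v^\perp\subseteq A$.*

*(iii) There is a closed set $B$ of dimension at most $n-2$, independent of $G$, such that a nonzero order vector exists at $y^*$ whenever $G(y^*)\in A\setminus B$.*

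The theorem leads to the following procedure.

**Algorithm 1 (OneLine).**

Input: The likelihood equations $f$.

Output: The product of the factors of $w$ whose zero sets lie in $A$, up to a scalar. For a smooth model, this is $w$.

- **Step 1.** Choose general $a,b\in\mathbb Q^n$, and substitute $u=b+ya$.
- **Step 2.** Compute a generator $w^*\in\mathbb Q[y]$ of the ideal of the specialized nonproperness set, for instance by the method of Lazard and Rouillier (2007).
- **Step 3.** At each rational root of $w^*$, compute the order vectors. If some are nonzero, choose one such $v$ and record $\sum v_iu_i$.
- **Step 4.** Return the product of the recorded forms.

### 3.3. Correctness of New Algorithm

An *arc* is a meromorphic germ $(u,p,\lambda)(\tau)$ at $\tau=0$ that lies in $X^\circ$ for $\tau\neq0$ and has $u$ holomorphic. For $\alpha\in\mathbb Z^n$, let $W_\alpha\subseteq\mathbb C^n\times\mathbb C$ be the closure of the image of $X^\circ$ under $(u,p,\lambda)\mapsto(u,p^\alpha)$. It is an irreducible dominant hypersurface. Put $A_\alpha:=(W_\alpha)_\infty$.

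A point lies in $A_\alpha$ exactly when it is the limit of $u_k$ along a sequence in $X^\circ$ with $|p_k^\alpha|\to\infty$. Hence $A_\alpha\subseteq A$, and $A$ is the union of the sets $A_{\pm e_i}$, where the $e_i$ are the unit vectors.

**Lemma 3.3.** *The set $A_\alpha$ is a union of components of $\Sigma$. Each of them is a hyperplane $v^\perp$ with $v\in\mathbb Z^n$ and $\alpha\notin v^\perp$.*

*Proof.* Over $\mathbb C^n\setminus\Sigma$, the variety $X$ is proper and contained in $X^\circ$. So $A_\alpha\subseteq\Sigma$. By Theorem 2.11, $A_\alpha$ is empty or of pure dimension $n-1$, and so it is a union of components of $\Sigma$.

Let $u^*\in A_\alpha$. Consider the graph of $p^\alpha$ on $X^\circ$, and take its closure in $\mathbb C^n\times\mathbb P^m\times\mathbb P^1$. This closure contains a point lying over $(u^*,\infty)$. Choose an irreducible curve in the closure that passes through this point and meets the graph. Normalizing the curve gives an arc with $u(0)=u^*$ along which $p^\alpha$ has a pole. So $v:=\operatorname{ord}_\tau p$ satisfies $\sum\alpha_iv_i<0$.

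By (1.1), along this arc,

$$
\sum_iu_i\frac{p_i'}{p_i}=\lambda_1\frac{d}{d\tau}\sum_ip_i+\sum_j\lambda_{j+1}\frac{d}{d\tau}g_j(p)=0.
$$

Taking the residue at $\tau=0$ gives $\sum v_iu_i^*=0$.

Hence $A_\alpha$ is covered by the countably many hyperplanes $v^\perp$ with $v\in\mathbb Z^n$ and $\alpha\notin v^\perp$. An irreducible complex variety is not a countable union of proper subvarieties. So each component of $A_\alpha$ equals one of these hyperplanes. ∎

**Proof of Theorem 3.2.** (i) The first assertion follows from Lemma 3.3. Let $u^*\in S\setminus A$. Since $X^\circ$ is dense, it contains an escaping sequence over $u^*$. After passing to a subsequence, we have $p_k\to p^*\in V\cap(\mathbb C^*)^n$ and $\|\lambda_k\|\to\infty$.

By (1.1), the vectors $J(p_k)^\top\lambda_k=(u_{k,i}/p_{k,i})_i$ are bounded. Dividing by $\|\lambda_k\|$ and passing to a limit gives $\operatorname{rank}J(p^*)<s+1$. So the model is not smooth.

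(ii) Since $v\neq0$, we have $G(y^*)\in A$. By (i), $K$ is a rational hyperplane contained in $A$. Let $\alpha\in K\cap\mathbb Z^n$. By Lemma 3.3, $K$ is not a component of $A_\alpha$. Hence $G(y^*)\notin A_\alpha$.

So $p^\alpha$ is bounded along the Puiseux solution, which means $\sum\alpha_iv_i\geq0$. The same holds for $-\alpha$. Since $K\cap\mathbb Z^n$ spans $K$, we get $K=v^\perp$.

(iii) The hypersurface $W_\alpha$ is defined by an irreducible polynomial of positive degree in the last coordinate. Its coefficients with respect to that coordinate have no common factor. So the points with an infinite $W_\alpha$-fiber form a closed set of dimension at most $n-2$. Let $B$ be the union of these sets for $\alpha=\pm e_i$.

Let $G(y^*)\in A\setminus B$, and choose $\alpha=\pm e_i$ with $G(y^*)\in A_\alpha$. Take $y_k\to y^*$ with $G(y_k)\notin\Sigma$. By Lemma 2.8, there are points $(G(y_k),c_k)\in W_\alpha$ with $|c_k|\to\infty$.

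Over $\mathbb C^n\setminus\Sigma$, the image of $X^\circ$ is closed by properness, and so it agrees there with $W_\alpha$. Thus $c_k$ is the value of $p^\alpha$ at a solution over $y_k$. So $p^\alpha$ is unbounded along one of the finitely many Puiseux solutions. That solution has a nonzero order vector. ∎

**Lemma 3.4.** *Algorithm 1 is correct for all rational $(a,b)$ in a nonempty Zariski open set.*

*Proof.* Enlarge $B$ by the pairwise intersections of the components of $\Sigma$. The pairs $(a,b)$ whose line meets $B$ form a constructible set of dimension at most $2n-1$. Exclude its closure, and require $a\notin\Sigma$.

Since $\Sigma$ is a cone, the line is not contained in $\Sigma$. It meets each hyperplane of $A$ at exactly one value of $y$, and this value is rational. By Theorem 3.1, the roots of $w^*$ form $G^{-1}(S)$. Each root maps to exactly one component of $\Sigma$, which is a component of $S$. By Theorem 3.2(ii) and (iii), Step 3 records a form precisely when this component lies in $A$, and the form defines the component. ∎

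### 3.4. Running Example

Consider the model $\det M(p)=0$, where

$$
M(p)=\begin{bmatrix}2p_2&p_1&p_3\\p_1&2p_4&p_5\\p_3&p_5&2p_6\end{bmatrix}.
$$

By Tang et al. (2026, Example 1.1), up to a scalar,

$$
\begin{aligned}
w={}&\det M(u)\cdot(u_1+u_2+u_4)(u_2+u_3+u_6)(u_4+u_5+u_6)(u_1+\dots+u_6)\\
&\cdot(u_1+2u_2+u_3)(u_1+2u_4+u_5)(u_3+u_5+2u_6).
\end{aligned}
$$

We show that Algorithm 1 finds all seven linear factors, although the model is not smooth. Let $u^*\in S\setminus A$, and take $p_k\to p^*$ as in the proof of Theorem 3.2(i). Since $\operatorname{rank}J(p^*)<2$, Euler's identity shows that the gradient of $\det M$ vanishes at $p^*$. So $M(p^*)$ has rank one.

The first six likelihood equations say that

$$
M(u)=M(p)\star\big(\lambda_1\mathbf 1+2\lambda_2\operatorname{adj}M(p)\big),
$$

where $\star$ is the entrywise product and $\mathbf 1$ is the all-ones matrix. The second factor has rank at most two. It converges along our sequence, because $M(p^*)$ has no zero entry. Entrywise multiplication by a rank-one matrix does not increase rank. Hence $\det M(u^*)=0$.

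Thus $S\setminus A$ lies in the irreducible cubic $\det M(u)=0$, and all seven hyperplanes lie in $A$. Tang et al. obtain the first four from one sample and the last three by interpolation. Algorithm 1 obtains all seven from one line, leaving only the cubic to be interpolated.

## 4. Discussion

Theorem 2.3 determines the effect of every polynomial specialization on the complex nonproperness set. For a general system, its formula involves normalizations, which may be expensive to compute. None is needed to use the bounds of Corollary 2.6 or the test of Theorem 3.1.

We have not implemented Algorithm 1, and we make no claim about its running time. For a singular model, the factors it misses arise when critical points approach the singular locus, the situation studied by Horobeț and Rodriguez (2017). It remains open whether these factors can also be recovered cheaply from the solutions over one line. Another open problem is a real analogue of Theorem 2.3, since the connectedness argument of Lemma 2.8 fails over $\mathbb R$.
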